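# Contextual Bandits with and without the Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual information-directed sampling (Hao et al., 2022), like many contextual bandit algorithms, is given the distribution of the contexts. Since the agent sees a sample from this distribution in every round, it is unclear whether such knowledge can change the optimal regret. We determine how large the change can be. For any model class and any feedback, if regret $n^\beta$ is achievable for every known context distribution, then regret $\tilde O(n^{(1+\beta)/2})$ is achievable without knowing the distribution. The bound is logarithmic in the number of actions and does not depend on the number of contexts or models. The exponent is optimal for every $\beta\in[0,1]$, already for ordinary contextual bandits with Bernoulli rewards. In particular, there is a class with three actions whose regret is polylogarithmic for every known distribution and $\Omega(\sqrt n)$ otherwise.

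## 1 Introduction

An action taken in one context can be informative about other contexts, so its value depends on how often those contexts occur. Hao et al. (2022) made this point for information-directed sampling (IDS) (Russo & Van Roy, 2018). They showed that conditional IDS, which looks only at the current context, can have polynomially larger regret than contextual IDS (Kirschner et al., 2020), which averages over the context distribution.

Their result separates two algorithms. It does not show that the distribution must be known, because their hard instances have two contexts, whose probabilities are easy to estimate. We ask the question for all algorithms: how much better can an agent do when it is told the context distribution than when it only sees the contexts arrive?

In several structured models the answer is that it gains essentially nothing. Each case needed its own argument, and Schneider & Zimmert (2023) asked whether their techniques give a general method. We give a general method, and we show that its polynomial loss is unavoidable.

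**Contributions.** Let $k$ be the number of actions. Write $\mathfrak R_{\rm known}(n)$ for the minimax regret under the worst known context distribution, and $\mathfrak R_{\rm free}(n)$ for the minimax regret when the distribution is unknown.

- We construct ordinary contextual bandits with $\mathfrak R_{\rm known}(n)=\tilde O(\sqrt k)$ and $\mathfrak R_{\rm free}(n)=\Omega(\sqrt{kn})$ (Theorem 4.1). There are no side observations, and every context distribution may be paired with every reward function.
- We prove that every problem, with any feedback, satisfies
$$\mathfrak R_{\rm free}(n)=\tilde O\Big(\sqrt n\,\big(1+\mathfrak R_{\rm known}(\lceil\sqrt n\rceil)\big)\Big)$$
(Theorem 5.5). The two results match for every regret exponent. In the worst case, polylogarithmic regret becomes $n^{1/2}$, regret $n^{1/2}$ becomes $n^{3/4}$, and regret $n^{2/3}$ becomes $n^{5/6}$.
- We extend the reduction to adversarial rewards. We also give conditions under which it only squares the number of suboptimal actions (Section 6).

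## 2 Related works

**Unknown context distributions.** For cross-learning with adversarial rewards, Balseiro et al. (2019) obtained regret $\tilde O(\sqrt{kn})$ with a known distribution and $\tilde O(k^{1/3}n^{2/3})$ without it. Schneider & Zimmert (2023) closed this gap. For adversarial linear contextual bandits, Neu & Olkhovskaya (2020) relied on access to the distribution, and Liu et al. (2023) reached $\sqrt n$ regret without it. Hanna et al. (2023) treated stochastic linear rewards in both cases.

General frameworks pay for the size of the problem, through the estimation complexity of the class (Foster et al., 2021) or the dimension of the exogenous process (Wan et al., 2024). Our reduction has no such term. Table 1 summarizes the comparison.

*Table 1. Regret with a known and an unknown context distribution.*

| | Known | Unknown | Problem |
|---|---|---|---|
| **Upper bounds** | | | |
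| Balseiro et al. (2019); Schneider & Zimmert (2023) | $\tilde O(\sqrt{kn})$ | $\tilde O(\sqrt{kn})$ | cross-learning |
| Hanna et al. (2023) | $\tilde O(d\sqrt n)$ | $\tilde O(d\sqrt n)$ | linear, dimension $d$ |
| This paper | $\tilde O(n^\beta)$ | $\tilde O(n^{(1+\beta)/2})$ | any class, any feedback |
| **Separations** | | | |
| This paper | $\tilde O(n^\beta)$ | $\Omega(n^{(1+\beta)/2})$ | Bernoulli rewards |
| This paper | $O(\log^3 n)$ | $\Omega(\sqrt n)$ | Bernoulli rewards, $k=3$ |

**Separations in other models.** Liu et al. (2024) showed that causal bandits need knowledge of the marginals of post-action contexts. Those contexts depend on the action, so they cannot be sampled for free. Göpfert et al. (2019) studied when unlabeled data improves rates in classification. We know of no earlier polynomial separation between $\mathfrak R_{\rm known}$ and $\mathfrak R_{\rm free}$.

**Techniques.** The lower bound uses secret sharing (Shamir, 1979), the counting argument behind the Johnson bound for codes, and the bandit lower bound of Auer et al. (2002). The upper bound is an interactive counterpart of the leave-one-out argument (Haussler et al., 1994). It draws on stability through regularization (Bousquet & Elisseeff, 2002), entropy-regularized dynamic programming (Ziebart, 2010), and a pigeonhole over sample sizes similar to the pinning lemma (Montanari, 2008). Replacing future contexts by samples also appears in Rakhlin & Sridharan (2016).

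## 3 Problem Setting

A problem consists of a finite context set $\mathcal S$, a set $\mathcal A$ of $k\ge2$ actions, a finite parameter set $\Theta$, a mean reward $f(s,a,\theta)\in[0,1]$, and an observation law for each triple $(s,a,\theta)$. The agent knows all of these.

The environment fixes a parameter $\theta$ and a distribution $\xi$ on $\mathcal S$. In round $t$ the agent sees an independent context $s_t\sim\xi$ and chooses $A_t$. It then receives a fresh observation $O_t$ from the law attached to $(s_t,A_t,\theta)$. This covers graph feedback and stochastic partial monitoring. We call the problem an *ordinary contextual bandit* if $O_t$ is Bernoulli with mean $f(s_t,A_t,\theta)$.

The regret of a policy $\pi$ is
$$\mathfrak R(n;\pi,\xi,\theta)=\mathbb E\sum_{t=1}^n\Delta(s_t,A_t,\theta),\qquad \Delta(s,a,\theta)=\max_{a'}f(s,a',\theta)-f(s,a,\theta).$$

**Definition 3.1.** With $\rho$ ranging over priors on $\Theta$, let
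$$\mathfrak R_{\rm known}(n)=\sup_{\xi}\sup_\rho\inf_\pi\mathbb E_{\theta\sim\rho}\,\mathfrak R(n;\pi,\xi,\theta),\qquad \mathfrak R_{\rm free}(n)=\inf_\pi\sup_\xi\max_\theta\mathfrak R(n;\pi,\xi,\theta).$$

A Bayesian regret bound that holds for every prior and every context distribution is a bound on $\mathfrak R_{\rm known}$. By the minimax theorem, $\mathfrak R_{\rm known}(n)=\sup_\xi\inf_\pi\max_\theta\mathfrak R(n;\pi,\xi,\theta)$. The two quantities therefore differ only in whether $\pi$ may depend on $\xi$. Both are nondecreasing in $n$.

**Notations.** We write $h_t=(s_1,A_1,O_1,\dots,s_t)$ for the history before action $t$, and $\mathbb 1\{\cdot\}$ for an indicator. The letter $C$ denotes absolute constants that may change from line to line. The symbol $\tilde O$ hides powers of $\log(kn)$.

## 4 Lower Bound for Distribution-Free Policies

### 4.1 Why could the distribution matter?

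We hide the identity of the best action in two places.

- **In repeated contexts.** Rewards are masked by one unknown sign per context. Two visits to the same context cancel the mask and give information about the best action.
- **In the support.** The best action has an advantage only on the graph of a polynomial of degree at most $n$, and that polynomial encodes the action.

If $\xi$ is concentrated, contexts repeat quickly. If $\xi$ is diffuse, the graphs that carry much of its mass are nearly disjoint, and an agent that knows $\xi$ can play the right action on each. An agent with only $n$ samples from a diffuse distribution sees no repeat and cannot interpolate the polynomial.

### 4.2 The separation

**Theorem 4.1.** *Let $K=2^r$ with $2\le K\le n$. There is an ordinary contextual bandit with $k=K+r$ actions such that, for all $t\ge1$,*
$$\mathfrak R_{\rm known}(t)\le\min\Big\{t\sqrt{K/n},\ C\sqrt K\log(K)\log(n)\log(nt)\Big\},$$
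*while $\mathfrak R_{\rm free}(n)\ge\sqrt{Kn}/50$.*

*Proof.* Let $\mathbb F$ be a field whose size $q$ is a power of two in $[4n^2,8n^2)$. Identify $\mathbb F$ with $\{\pm1\}^{\log_2q}$ by any bijection, and let $\mathcal S=(\mathbb F\setminus\{0\})\times\mathbb F$. For a polynomial $g$ of degree at most $n$, let $\Gamma_g=\{(x,g(x)):x\ne0\}$, and let $b(g)\in\{\pm1\}^r$ be the first $r$ coordinates of $g(0)$. The graphs of two distinct polynomials share at most $n$ points.

A parameter is a pair $\theta=(g,u)$, where $u:\mathcal S\to\{\pm1\}$ is arbitrary. The actions are $K$ *guesses* $c\in\{\pm1\}^r$ and $r$ *probes* $i\in\{1,\dots,r\}$. With $\epsilon=\frac1{16}\sqrt{K/n}$ and $b=b(g)$, set
$$f(s,c,\theta)=\frac12+\frac{u(s)}8+\epsilon\,\mathbb 1\{s\in\Gamma_g,\ c=b\},\qquad f(s,i,\theta)=\frac14+\frac{u(s)\,b_i}8 .$$
The guess $b$ is optimal in every context. Any other guess has gap $\epsilon$ on $\Gamma_g$ and gap zero elsewhere, so always guessing gives $\mathfrak R_{\rm known}(t)\le\epsilon t$. On $\Gamma_g$, every probe has gap at least $\epsilon$.

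**Step 1: a default guess computed from $\xi$.** Consider a nonempty set $E\subseteq\mathcal S$. While some graph $\Gamma_{g'}$ contains more than $\sqrt{n|E|}$ unlabeled points of $E$, give these points the label $b(g')$. This selects at most $\sqrt{|E|/n}$ polynomials. Label the leftover points arbitrarily.

For any $g$, at most $\sqrt{n|E|}$ points of $\Gamma_g\cap E$ are left over, and at most $n\sqrt{|E|/n}$ are labeled by polynomials other than $g$. Hence at most $2\sqrt{n|E|}$ points of $\Gamma_g\cap E$ have a label different from $b(g)$.

Now rank the contexts by decreasing probability under $\xi$, and label each set of ranks $[2^j,2^{j+1})$ in this way. There are $O(\log n)$ such sets. Set $j$ has at most $2^j$ points, each of probability at most $2^{-j/2}\|\xi\|_2$. The resulting labeling $c_\xi$ satisfies
$$\xi\big(\{s\in\Gamma_g:c_\xi(s)\ne b(g)\}\big)\le C\sqrt n\,\log(n)\,\|\xi\|_2\qquad\text{for every }g. \tag{1}$$

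**Step 2: the policy that knows $\xi$.** Fix the horizon $t$ and let $d=\lceil4608\log(nt)\rceil$. On an odd-numbered visit to a context $s$, play $c_\xi(s)$. On an even-numbered visit, play the next probe in cyclic order. Let $\tau$ be the round of the $(rd)$-th probe, defined on an infinite sequence of contexts.

Pair the reward $Y'$ of each probe $i$ with the reward $Y$ of the preceding visit to the same context, and put $Z=(Y-\frac12)(Y'-\frac14)$. Given the context sequence, these variables are independent and satisfy $|Z|\le\frac38$ and
$$b_i\,\mathbb EZ\ge\frac18\Big(\frac18-\epsilon\Big)\ge\frac1{128}.$$
Estimate $b_i$ by the sign of the sum of its $d$ variables, and play the estimated guess after round $\tau$. By Hoeffding's inequality, the estimate of $b$ is wrong with probability at most $re^{-d/4608}\le1/t$. The rounds after $\tau$ therefore contribute at most $1$ to the regret.

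**Step 3: the waiting time.** Split the context sequence into consecutive batches with independent Poisson lengths of mean $1/\|\xi\|_2$. In one batch, the counts of the contexts are independent Poisson variables with means $x_s=\xi(s)/\|\xi\|_2\le1$. The probability that no context repeats within the batch is
$$\prod_s(1+x_s)e^{-x_s}\le\exp\Big(-\frac14\sum_sx_s^2\Big)=e^{-1/4}\le\frac45 .$$
A batch with a repeat contains an even-numbered visit. Wald's identity then gives $\mathbb E\tau\le5rd/\|\xi\|_2$.

Since $\tau$ is a stopping time for the contexts, Wald's identity and (1) bound the regret by
$$rd+\epsilon\cdot C\sqrt n\log(n)\|\xi\|_2\cdot\frac{5rd}{\|\xi\|_2}+1\le C\sqrt K\log(K)\log(n)\log(nt).$$
This holds for every $\xi$ and $\theta$.

**Step 4: distribution-free policies.** Draw $g$ and $u$ independently and uniformly, and let $\xi$ be uniform on $\Gamma_g$. With probability at least $7/8$, the $n$ contexts are distinct. Condition on any such context sequence.

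The values of $g$ at $n+1$ distinct points are independent and uniform, so $b$ is still uniform. Each sign $u(s_t)$ is used in only one round. After averaging over these signs, a guess $c$ returns a Bernoulli reward with mean $\frac12+\epsilon\mathbb 1\{c=b\}$, and a probe returns one with mean $\frac14$, independently of the past.

Let $\mathbb E_b$ denote expectation in this bandit, and $\mathbb E_0$ expectation when $\epsilon$ is replaced by zero. Let $N_c$ count the plays of guess $c$. The relative entropy between Bernoulli laws with means $\frac12$ and $\frac12+\epsilon$ is at most $4\epsilon^2$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1K\sum_b\mathbb E_bN_b\le\frac1K\sum_b\Big(\mathbb E_0N_b+n\sqrt{2\epsilon^2\,\mathbb E_0N_b}\Big)\le\frac nK+n\epsilon\sqrt{\frac{2n}K}\le\frac{3n}5 .$$
All contexts lie on $\Gamma_g$, so each action other than $b$ costs at least $\epsilon$. The average regret is at least $\frac78\cdot\frac25\,\epsilon n\ge\sqrt{Kn}/50$. ∎

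**Corollary 4.2 (One class for all horizons).** *If infinite $\mathcal S$ and $\Theta$ are allowed, there is an ordinary contextual bandit with three actions such that $\mathfrak R_{\rm known}(t)\le C\log^3t$ and $\mathfrak R_{\rm free}(t)\ge\sqrt t/50$ for all $t\ge2$.*

*Proof.* Take the problems of Theorem 4.1 with $K=2$ and $n=2,4,8,\dots$. Form the disjoint union of their context sets and the product of their parameter sets. The lower bound follows from the component with $t/2<n\le t$.

For the upper bound, run the policy of Step 2 separately in each of the $O(\log t)$ components with $n\le t^2$, using the conditional context distribution. Each costs $O(\log^2t)$. In the remaining components always guess, at a cost of at most $\sqrt2/t$ per round. ∎

## 5 Upper Bound by a General Reduction

A policy designed for the empirical distribution of past contexts has no guarantee on a new context. We instead start from a policy that is shown the upcoming contexts, hidden in a large pool. We make this policy insensitive to each element of the pool. We then imitate it with stored contexts in place of the future ones.

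### 5.1 Stable pool policies

Fix a horizon $m$ and bounded losses $\ell_t=\ell_t(\theta,h_t,A_t)\ge0$. The *loss* of a policy is $\mathbb E\sum_{t\le m}\ell_t$. The three lemmas of this section also allow the observation law to depend on $t$.

**Definition 5.1 (Pool condition).** Let $W>0$ and $j_0\ge m$. The $(W,j_0)$-pool condition holds if the following is true for every multiset $B$ of at least $m+j_0$ contexts and every prior on $\Theta$. When $s_1,\dots,s_m$ are drawn from $B$ without replacement, independently of $\theta$, some policy has loss at most $W$.

Fix a finitely supported law $\nu$ of the pair $\omega=(\xi,\theta)$. Given $\omega$, all contexts mentioned below are independent draws from $\xi$. A *$(j,e)$-pool policy* is told the unordered multiset
$$B=\{s_1,\dots,s_m,z_1,\dots,z_j\}$$
and a list $y$ of $e$ further contexts. It draws $A_t$ from $\pi_t(\cdot\mid B,y,h_t)$.

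Let $\mathbb U$ be the law of all variables when the actions are uniformly random. Define the weights
$$w_t(B)=\prod_{t'<t}k\,\pi_{t'}(A_{t'}\mid B,y,h_{t'}),\qquad 1\le t\le m+1 .$$
The law induced by the policy has density $w_{m+1}(B)$ with respect to $\mathbb U$. Let $B'$ be $B$ with $z_1$ replaced by a fresh context. The *sensitivity* of the policy is the squared Hellinger distance
$$\eta=1-\mathbb E_{\mathbb U}\sqrt{w_{m+1}(B)\,w_{m+1}(B')}.$$

**Lemma 5.2 (Stability).** *Assume the $(W,j_0)$-pool condition and put $D=m\log k$. For every $\nu$ and every integer $N\ge1$, there are $j\in[j_0,j_0+N)$, $e\in[0,N)$, and a $(j,e)$-pool policy with loss at most $2W$ and sensitivity at most $24D/N$.*

Appendix A.2 gives the proof. It adds an entropy penalty and finds sample sizes at which one more context hardly changes the optimal value.

### 5.2 Imitation without the future

An *attempt* is a procedure that receives stored contexts, plays up to $m$ rounds, and may abort after seeing a context. Its loss counts only the rounds before it aborts.

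Given a pool policy, consider the following attempt. It stores $z$, $y$, and $L$ further lists $x^i=(x^i_1,\dots,x^i_m)$. It starts with $v_1=1$, and in round $t$ it does the following.

1. For $i\le L$, form the pool $B^i_t=\{s_1,\dots,s_t,x^i_{t+1},\dots,x^i_m,z_1,\dots,z_j\}$.
2. Find the first $i$ with $w_t(B^i_t)\ge v_t/4$. If there is none, abort.
3. Draw $A_t$ from $p_t=\pi_t(\cdot\mid B^i_t,y,h_t)$, and set $v_{t+1}=v_t\,k\,p_t(A_t)$.

The test selects a pool under which the past actions are not much less likely than they were under the attempt itself.

**Lemma 5.3 (Imitation).** *Let $j\ge m$. On average over $\nu$, this attempt has loss at most $4L$ times that of the pool policy, and it aborts with probability at most $40Lm\eta+2m2^{-L}$.*

Appendix A.3 gives the proof. It matters that the error is linear in $m\eta$. Replacing the future contexts one at a time and adding total variation distances would give $m\sqrt\eta$, which would require about $m^3$ stored contexts.

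A minimax argument, given in Appendix A.4, removes $\nu$.

**Lemma 5.4 (One attempt for all environments).** *Assume the $(W,j_0)$-pool condition. Let $L=\lceil\log_2(32m)\rceil$ and $D=m\log k$. There is an attempt that stores at most $j_0+CLmD$ contexts and, for every $(\xi,\theta)$, has loss at most $32LW$ and aborts with probability at most $1/2$.*

### 5.3 Regret bound

Restarting aborted attempts and reusing the stored contexts gives the main upper bound. The proof is in Appendix A.5.

**Theorem 5.5 (Regret without the context distribution).** *For every problem and all integers $m,n\ge1$,*
$$\mathfrak R_{\rm free}(n)\le C\log^3(2m)\,\Big(m\log k+\frac nm\Big)\big(1+\mathfrak R_{\rm known}(m)\big).$$

**Corollary 5.6 (The exact exponent).** *Let $\beta\in[0,1]$, $n\ge2$ and $c\ge1$.*

1. *Every problem with $\mathfrak R_{\rm known}(t)\le ct^\beta$ for all $t\le n$ satisfies*
$$\mathfrak R_{\rm free}(n)\le Cc\,n^{(1+\beta)/2}\log^3(n)\log k .$$
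2. *There is an ordinary contextual bandit with $k\le4n^\beta$ actions such that $\mathfrak R_{\rm known}(t)\le Ct^\beta\log^3n$ for all $t\le n$, and*
$$\mathfrak R_{\rm free}(n)\ge n^{(1+\beta)/2}/75 .$$

*Proof.* For the first part, take $m=\lceil\sqrt n\rceil$ in Theorem 5.5. For the second, apply Theorem 4.1 with $K=\max\{2,2^{\lfloor\beta\log_2n\rfloor}\}$. Then $n^\beta/2\le K\le2n^\beta$, and
$$\sqrt K\min\{t/\sqrt n,1\}\le\sqrt K\,(t/\sqrt n)^\beta\le\sqrt2\,t^\beta. \qquad ∎$$

## 6 Extensions

Both results of this section are proved in Appendix B.

### 6.1 Adversarial rewards

Suppose that round $t$ uses a parameter $\theta_t$, where the sequence is arbitrary and fixed in advance. For a comparator $\varphi$ in a class $\Phi$ of maps $\mathcal S\to\mathcal A$, let
$$G_t=\sum_{t'\le t}\big[f(s_{t'},\varphi(s_{t'}),\theta_{t'})-f(s_{t'},A_{t'},\theta_{t'})\big].$$

**Theorem 6.1.** *Fix $m\ge1$ and $R\ge0$. Suppose that for every $\xi$, some policy satisfies $\mathbb P(\max_{t\le m}G_t>R)\le m^{-2}$ for every parameter sequence and every $\varphi\in\Phi$. Then a single policy satisfies*
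$$\mathbb EG_n\le C\log^3(2m)\,\Big(m\log k+\frac nm\Big)(1+R)$$
*for every $n$, every $\xi$, every parameter sequence and every $\varphi\in\Phi$.*

### 6.2 When is the loss only quadratic?

The policy in Theorem 4.1 relies on repeated contexts, and it can afford many slightly suboptimal actions. Without these two features an exponential separation is impossible.

Let $\mathfrak M(n)$ be the optimal expected number of suboptimal actions in $m$ rounds when the contexts are drawn without replacement from a known multiset. Here we take the supremum over $m\le n$, over multisets of size at least $m$, and over priors.

**Theorem 6.2.** *Suppose that every pair $(s,\theta)$ has a unique optimal action. Then a single policy takes, for every $(\xi,\theta)$, at most*
$$C\,(1+\mathfrak M(n))^2\log^4(2n)\log(2kn)$$
*suboptimal actions in expectation over $n$ rounds.*

## 7 Discussion and Future Work

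Hao et al. (2022) argued that exploration should take the context distribution into account. Our results show that the observed contexts cannot always stand in for that distribution. Not knowing it can square the time needed to reach a given average regret, and up to logarithmic factors this is the worst case.

Several questions remain open. The reduction is information-theoretic, and we do not give an efficient implementation. For $\beta>0$ the lower bound uses about $n^\beta$ actions, so the exact exponent for a constant number of actions is unknown. The hard classes have $\log|\Theta|>n$, and they do not imply a separation for low-dimensional models. Finally, we have not proved matching lower bounds for Section 6.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Balseiro, S., Golrezaei, N., Mahdian, M., Mirrokni, V., and Schneider, J. Contextual bandits with cross-learning. *NeurIPS*, 2019.
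- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. When can unlabeled data improve the learning rate? *COLT*, 2019.
- Hanna, O., Yang, L., and Fragouli, C. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.
- Hao, B., Lattimore, T., and Qin, C. Contextual information-directed sampling. *ICML*, 2022.
- Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, 1994.
- Kirschner, J., Lattimore, T., and Krause, A. Information directed sampling for linear partial monitoring. *COLT*, 2020.
- Liu, H., Wei, C.-Y., and Zimmert, J. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023.
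- Liu, Z., Attias, I., and Roy, D. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Neu, G. and Olkhovskaya, J. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.
- Rakhlin, A. and Sridharan, K. BISTRO: An efficient relaxation-based method for contextual bandits. *ICML*, 2016.
- Russo, D. and Van Roy, B. Learning to optimize via information-directed sampling. *Oper. Res.*, 2018.
- Schneider, J. and Zimmert, J. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.
- Shamir, A. How to share a secret. *Commun. ACM*, 1979.
- Wan, J., Sinclair, S., Shah, D., and Wainwright, M. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
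- Ziebart, B. *Modeling purposeful adaptive behavior with the principle of maximum causal entropy*. PhD thesis, Carnegie Mellon University, 2010.

## Appendix A: The General Reduction

### A.1 A Hellinger identity

Consider two policies that may consult any of the contexts, including future and stored ones. Let their action distributions be $\pi_t,\pi'_t$ and their weights $w_t,w'_t$. Put $\mathsf h(p,p')=1-\sum_a\sqrt{p(a)p'(a)}\ge0$.

Under $\mathbb U$, the action $A_t$ is uniform and independent of $h_t$ and all contexts. Therefore
$$\mathbb E_{\mathbb U}\sqrt{w_tw'_t}-\mathbb E_{\mathbb U}\sqrt{w_{t+1}w'_{t+1}}=\mathbb E_{\mathbb U}\Big[\sqrt{w_tw'_t}\;\mathsf h(\pi_t,\pi'_t)\Big]. \tag{2}$$
We write
$$\mathsf H^2(\pi,\pi')=1-\mathbb E_{\mathbb U}\sqrt{w_{m+1}w'_{m+1}}=\tfrac12\,\mathbb E_{\mathbb U}\big(\sqrt{w_{m+1}}-\sqrt{w'_{m+1}}\big)^2 .$$
The distance $\mathsf H$ satisfies the triangle inequality. Also $2\mathsf H^2(\pi,\pi')\le\mathrm{KL}(\pi\|\pi')$, where $\mathrm{KL}$ is the relative entropy between the induced laws.

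### A.2 Proof of Lemma 5.2

Let $\lambda=W/D$ and define
$$J(\pi)=\mathbb E^\pi\Big[\sum_t\ell_t+\lambda\log w_{m+1}\Big].$$
The penalty $\mathbb E^\pi\log w_{m+1}$ lies in $[0,m\log k]$.

**Step 1: the penalized optimum.** Fix $(j,e)$ and write $X=(B,y)$. Set $V_{m+1}=0$ and define backwards
$$Q_t(a)=\mathbb E_{\mathbb U}[\ell_t+V_{t+1}\mid X,h_t,A_t=a],\qquad V_t=-\lambda\log\Big(\frac1k\sum_ae^{-Q_t(a)/\lambda}\Big).$$
Let $\pi^{j,e}$ be the policy with $\pi^{j,e}_t(a)=k^{-1}e^{(V_t-Q_t(a))/\lambda}$.

Let $\pi'$ be any policy that uses only $X$ and the history. Its weight $w'_{t+1}$ is a function of $(X,h_t,A_t)$. The conditional expectation defining $Q_t$ is therefore the same under $\pi'$ as under $\mathbb U$, and
$$\mathbb E^{\pi'}[\ell_t+V_{t+1}-V_t]=\mathbb E^{\pi'}[Q_t(A_t)-V_t]=-\lambda\,\mathbb E^{\pi'}\log\big(k\pi^{j,e}_t(A_t)\big).$$
Summing over $t$ and writing $F(j,e)=\mathbb E_{\mathbb U}V_1$ gives
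$$J(\pi')=F(j,e)+\lambda\,\mathrm{KL}(\pi'\,\|\,\pi^{j,e}). \tag{3}$$
In particular, $\pi^{j,e}$ minimizes $J$ and has value $F(j,e)$.

**Step 2: the range of $F$.** Given $(\omega,B,y)$, the sequence $s_1,\dots,s_m$ is a sample without replacement from $B$. It is thus independent of $\theta$ given $(B,y)$. Apply the pool condition with the posterior of $\theta$ given $(B,y)$ as the prior. For $j\ge j_0$ this yields
$$0\le F(j,e)\le W+\lambda m\log k=2W .$$
Hence $\pi^{j,e}$ has loss at most $2W$.

**Step 3: one more context.** Introduce a context $z_{j+1}$ and compare three policies:

- $\pi$ is $\pi^{j,e}$, given $(B,y)$;
- $\bar\pi$ is $\pi^{j+1,e}$, given $(B\cup\{z_{j+1}\},y)$;
- $\pi^+$ is $\pi^{j,e+1}$, given $(B,(y,z_{j+1}))$.

The information given to $\pi^+$ determines the information given to the other two. By (3),
$$\delta_1(j,e):=F(j,e)-F(j,e+1)\ge2\lambda\,\mathsf H^2(\pi,\pi^+),$$
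$$\delta_2(j,e):=F(j+1,e)-F(j,e+1)\ge2\lambda\,\mathsf H^2(\bar\pi,\pi^+).$$
The triangle inequality gives $\mathsf H^2(\pi,\bar\pi)\le(\delta_1+\delta_2)/\lambda$.

Exchanging $z_1$ and $z_{j+1}$ preserves $\mathbb U$ and $\bar\pi$, and it turns $B$ into $B'$. So $\pi^{j,e}$ given $(B',y)$ is at the same distance from $\bar\pi$ as $\pi$ is. Another use of the triangle inequality shows that the sensitivity of $\pi^{j,e}$ satisfies
$$\eta\le4(\delta_1+\delta_2)/\lambda. \tag{4}$$

**Step 4: choosing the sample sizes.** Sum over the $N^2$ pairs with $j_0\le j<j_0+N$ and $0\le e<N$. The terms $\delta_1$ telescope along each of the $N$ lines where $j$ is constant. The terms $\delta_2$ telescope along each of the $2N-1$ lines where $j+e$ is constant.

Each line contributes at most the range of $F$, which is at most $2W$. Some pair therefore has $\delta_1+\delta_2\le6W/N$. For this pair, (4) gives $\eta\le24D/N$. ∎

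### A.3 Proof of Lemma 5.3

Let $\sigma$ be the round in which the attempt aborts, with $\sigma=m+1$ if it does not abort. For the analysis, let the attempt play uniformly from round $\sigma$ on. Its law then has density $v_\sigma$ with respect to $\mathbb U$. Write $w_t=w_t(B)$ for the weight at the true pool, and $\pi_t(B)$ for $\pi_t(\cdot\mid B,y,h_t)$. All expectations in this proof are under $\mathbb U$.

**Step 1: the loss.** On $\{\sigma>t\}$, the selected index $i$ satisfies $v_{t+1}\le4w_{t+1}(B^i_t)$. For each fixed $i$, the tuple $(\omega,y,h_t,A_t,B^i_t)$ has the same law as $(\omega,y,h_t,A_t,B)$. Since the losses are nonnegative,
$$\sum_t\mathbb E\big[\mathbb 1\{\sigma>t\}\,v_{t+1}\ell_t\big]\le4\sum_{t}\sum_i\mathbb E\big[w_{t+1}(B^i_t)\,\ell_t\big]=4L\sum_t\mathbb E[w_{t+1}\ell_t].$$
This proves the first claim.

**Step 2: replacing the future.** Define
$$d_t=\mathbb E\Big[\sqrt{w_t(B)\,w_t(B^i_t)}\;\mathsf h\big(\pi_t(B),\pi_t(B^i_t)\big)\Big],$$
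which does not depend on $i$. We claim that
$$\sum_{t=1}^md_t\le m\eta. \tag{5}$$

For $0\le r\le m$, let $B^{(r)}$ be $B$ with $z_1,\dots,z_r$ replaced by fresh contexts. Put $\phi_t(r)=\mathbb E\sqrt{w_t(B)\,w_t(B^{(r)})}$. Given $(\omega,y,h_t)$, the contexts $s_{t+1},\dots,s_m$ are exchangeable with $z_1,\dots,z_{m-t}$, and exchanging them leaves $B$ unchanged. Hence (2) gives
$$d_t=\phi_t(m-t)-\phi_{t+1}(m-t).$$
Since $\phi_1(m-1)=\phi_{m+1}(0)=1$,
$$\sum_{t=1}^md_t=\sum_{t=2}^m\big[\phi_t(m-t)-\phi_t(m-t+1)\big].$$

Let $P_r$ be the operator that averages over $z_r\sim\xi$. These operators are commuting orthogonal projections in $L^2(\mathbb U)$, and $\phi_t(r)=\|P_1\cdots P_r\sqrt{w_t}\|^2$. Therefore
$$\phi_t(r-1)-\phi_t(r)=\|P_1\cdots P_{r-1}(I-P_r)\sqrt{w_t}\|^2\le\|(I-P_r)\sqrt{w_t}\|^2=1-\phi_t(1).$$
By (2), $1-\phi_t(1)\le1-\phi_{m+1}(1)=\eta$. This proves (5).

**Step 3: the distance up to the abort.** Compare the attempt with the policy that follows $\pi_t(B)$ before round $\sigma$ and plays uniformly afterwards. The latter has density $w_\sigma$. By (2),
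$$\kappa:=\mathbb E\big(\sqrt{v_\sigma}-\sqrt{w_\sigma}\big)^2=2\sum_t\mathbb E\Big[\mathbb 1\{\sigma>t\}\sqrt{v_tw_t}\;\mathsf h\big(p_t,\pi_t(B)\big)\Big].$$
The selected index satisfies $\sqrt{v_t}\le2\sqrt{w_t(B^i_t)}$. Bounding its term by the sum over all $i$ and using (5),
$$\kappa\le4L\sum_td_t\le4Lm\eta. \tag{6}$$

**Step 4: the probability of an abort.** Let $\mathcal G_t$ be generated by $(\omega,y,z,h_t)$. Given $\mathcal G_t$, the variables $w_t,w_t(B^1_t),\dots,w_t(B^L_t)$ are independent and identically distributed. Let $\mu_t$ be their smallest conditional median. Split the event $\{\sigma\le m\}$ into
$$E_1=\{\sigma\le m,\ \mu_\sigma\le v_\sigma/4\},\qquad E_2=\{\sigma\le m,\ \mu_\sigma>v_\sigma/4\}.$$

The event $E_1\cap\{\sigma=t\}$ and the weight $v_t$ are determined by $\mathcal G_t$ and the lists $x^i$. Given these, $w_t\le\mu_t$ with probability at least $1/2$. On $E_1\cap\{\sigma=t\}$, this inequality implies $(\sqrt{v_t}-\sqrt{w_t})^2\ge v_t/4$. Summing over $t$ gives
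$$\mathbb E[v_\sigma\mathbb 1_{E_1}]\le8\kappa .$$

On $E_2\cap\{\sigma=t\}$ we have $w_t(B^i_t)<v_t/4<\mu_t$ for every $i$. By conditional independence and $\mathbb Ew_t=1$,
$$\mathbb E[w_\sigma\mathbb 1_{E_2}]\le\sum_t\mathbb E\Big[w_t\,\mathbb 1\big\{w_t(B^i_t)<\mu_t\text{ for all }i\big\}\Big]\le m2^{-L}.$$
The inequality $v\le2w+2(\sqrt v-\sqrt w)^2$ then gives $\mathbb E[v_\sigma\mathbb 1_{E_2}]\le2m2^{-L}+2\kappa$.

The abort probability is thus at most $10\kappa+2m2^{-L}$, and (6) completes the proof. ∎

### A.4 Proof of Lemma 5.4

Take $N=\lceil15360\,LmD\rceil$. For every finitely supported $\nu$, Lemmas 5.2 and 5.3 give an attempt that stores at most $j_0+2N+Lm$ contexts. On average over $\nu$, its loss is at most $8LW$ and its abort probability is at most $\frac1{16}+\frac1{16}$.

For any attempt with this number of stored contexts, define
$$\Psi(\omega)=\mathbb P_\omega(\text{abort})+\frac{\text{loss under }\omega}{64LW}.$$
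We have shown that for each $\nu$, some attempt has $\mathbb E_\nu\Psi\le1/4$.

The losses are bounded and the number of contexts drawn is fixed. Hence $\Psi$ is Lipschitz in $\xi$, with a constant that does not depend on the attempt. Choose a finite set $\Omega$ of pairs such that, for every attempt, $\sup_\omega\Psi\le\max_\Omega\Psi+1/6$.

Attempts can be mixed by an initial random choice, so the vectors $(\Psi(\omega))_{\omega\in\Omega}$ form a convex set. If this set missed the orthant $(-\infty,1/3)^\Omega$, a separating hyperplane would give a law $\nu$ on $\Omega$ with $\mathbb E_\nu\Psi\ge1/3$ for all attempts. That is impossible. So some attempt has $\Psi\le1/2$ everywhere, which gives both claims. ∎

### A.5 Proof of Theorem 5.5

**Step 1: the pool condition.** Let $\ell_t=\Delta(s_t,A_t,\theta)$. Given a multiset $B$ with at least $m+m^2$ elements and a prior, choose a policy whose Bayesian regret under the uniform distribution on $B$ is at most $1+\mathfrak R_{\rm known}(m)$.

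With probability at least $1/2$, the $m$ independent draws use distinct positions of $B$. Given this event, they form a sample without replacement. Since the losses are nonnegative, conditioning on the event at most doubles the loss. The pool condition therefore holds with $W=2(1+\mathfrak R_{\rm known}(m))$ and $j_0=m^2$.

**Step 2: one block.** To play a block of $m$ rounds, take $L$ disjoint sets of stored contexts. Run the attempt of Lemma 5.4 with the first set. When an attempt aborts, play any action in that round and start a new attempt with the next set. Stop when $m$ rounds have passed. If all $L$ attempts abort, play arbitrarily.

Fix $(\xi,\theta)$. Each attempt uses contexts that are independent of the earlier attempts in the block. So attempt $i$ starts with probability at most $2^{1-i}$, and the expected regret of the block is at most
$$2(32LW+1)+m2^{-L}\le C\log(2m)\big(1+\mathfrak R_{\rm known}(m)\big). \tag{7}$$

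The same construction applies to every block length $m'\le m$. By monotonicity its regret is bounded by the right side of (7). It stores at most $c\,m'^2$ contexts, where $c=\lceil C\log^2(2m)\log k\rceil$.

**Step 3: the schedule.** Let $I=\lfloor\log_2m\rfloor$. Play arbitrarily in the first $c$ rounds. For $0\le i<I$, divide the rounds in $(c4^i,c4^{i+1}]$ into $3c2^i$ blocks of length $2^i$. After round $c4^I$, use blocks of length $2^I$.

A block of length $2^i$ takes the first $c4^i$ contexts of the interaction as its stored contexts, and it ignores everything else that happened before it. Thus (7) holds for each block, although different blocks share stored contexts. The first $n$ rounds meet at most $3cm+2n/m+1$ blocks. Adding their expected regrets and the cost of the first $c$ rounds proves the theorem. ∎

## Appendix B: Extensions

### B.1 Proof of Theorem 6.1

For a block length $m'\le m$, take $(\theta_1,\dots,\theta_{m'},\varphi)$ as the parameter. It ranges over a finite set. Use the losses $\ell_t=m'\,\mathbb 1\{G_t>R\}$, with $G_t$ counted from the start of the attempt.

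For every known $\xi$, the assumed policy has loss at most $m'^2/m^2\le1$. As in Step 1 of Appendix A.5, the pool condition holds with $W=2$ and $j_0=m'^2$. The attempt of Lemma 5.4 works for every parameter sequence, so it may be started in any round.

We have $G_t\le R+\ell_t$ for each $t\le m'$. Apply this to the last round that an attempt completes before it aborts or the block ends. The regret of the attempt, including a possible aborted round, is then at most $R+1+\sum_{t<\sigma}\ell_t$. A block therefore has expected regret at most $2(R+1+64L)+1$.

Regret against a fixed $\varphi$ adds over blocks, so the schedule of Appendix A.5 gives the result. ∎

### B.2 Proof of Theorem 6.2

Fix $m\le n$, let $\ell_t$ be the indicator that $A_t$ is suboptimal, and put $W=1+\mathfrak M(n)$ and $j_0=m$. We first show that the conclusion of Lemma 5.2 holds with $D=W\log(2km)$.

Let $q_t$ be the distribution that gives probability $1-\frac1{2m}$ to the optimal action of $(s_t,\theta)$ and spreads the rest evenly. Apply Gibbs' inequality conditionally on $\theta$ and on the policy's information. For every policy $\pi$, this gives
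$$0\le\mathrm{Ent}(\pi):=-\mathbb E^\pi\sum_t\log\pi_t(A_t)\le-\mathbb E^\pi\sum_t\log q_t(A_t)\le1+\log(2km)\,\mathrm{loss}(\pi).$$

Run the proof in Appendix A.2 with $\lambda=1/(2\log(2km))$. Then
$$J(\pi)-\lambda m\log k=\mathrm{loss}(\pi)-\lambda\,\mathrm{Ent}(\pi)\in\big[\tfrac12\mathrm{loss}(\pi)-1,\ \mathrm{loss}(\pi)\big].$$
It follows that $F(j,e)-\lambda m\log k\in[-1,\mathfrak M(n)]$, and that $\pi^{j,e}$ has loss at most $2W$. The range of $F$ is now at most $W$. Step 4 of that proof and (4) give
$$\eta\le\frac{12W}{\lambda N}=\frac{24D}N .$$

Appendix A.4 and Step 2 of Appendix A.5 apply with this value of $D$. A block of length $m\le n$ takes at most $CW\log(2n)$ suboptimal actions in expectation. It stores at most $cm$ contexts, where $c=\lceil CW\log^2(2n)\log(2kn)\rceil$.

Play arbitrarily in the first $c$ rounds, and divide each interval $(c2^i,c2^{i+1}]$ into $c$ blocks of length $2^i$. At most $1+\log_2n$ of these intervals meet the first $n$ rounds. Summing over the blocks proves the theorem. ∎
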